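# ON RESTORING THE JACOBIAN UNIQUENESS CONDITION WITH POLYNOMIAL MARGINS AND ITS APPLICATION TO SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian uniqueness condition consists of linear independence, strict complementarity, and second-order sufficiency. We show that a small perturbation restores it with polynomial margins. We consider normalized programs with $n$ variables, $m$ inequality constraints, Lipschitz continuous Hessians, and a nonempty feasible set that stays bounded when relaxed by $\epsilon$. No convexity, constraint qualification, or second-order condition is assumed. We prove that one can add a linear term of norm at most $\epsilon$ to the objective and relax each constraint by at most $\epsilon$ so that the new problem has a unique global minimizer, at which the condition holds with a margin inverse polynomial in $n$, $m$, and $1/\epsilon$. The perturbation depends on the problem. From any feasible point, a deterministic algorithm computes a perturbation of this size and an exact strict local minimizer of it with the same margin, in polynomially many exact arithmetic operations and evaluations. The main tool is a second-order version of Carathéodory's theorem. As an application, sequential quadratic programming (SQP) converges quadratically for the perturbed problem on a ball of inverse polynomial radius. Finally, we show that polynomial margins cannot in general be obtained at all local minimizers at once.

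**Key words.** constrained optimization, approximate KKT point, regular multiplier, constant rank, linear independence, SQP method

**AMS subject classifications.** 90C30, 90C31, 90C60

## 1. Introduction.

We study the problem

$$\min\{f(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid g(x)\le 0\},\tag{1.1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$, together with its perturbations

$$\min\{f(x)-c^Tx\mid g(x)\le b\}.\tag{1.2}$$

Put $I=\{1,\dots,m\}$. We call (1.2) an *$\epsilon$-perturbation* of (1.1) if $\|c\|\le\epsilon$ and $0\le b_j\le\epsilon$ for all $j\in I$. An equation is treated as two inequalities, so a perturbation may relax it to a thin slab.

Let $L(x,u)=f(x)+u^Tg(x)$. For $J\subseteq I$, let $A_J(x)$ be the matrix with rows $\nabla g_j(x)^T$, $j\in J$. A *Karush–Kuhn–Tucker (KKT) pair* $(x,u)$ of (1.2) is a solution of

$$\nabla_xL(x,u)=c,\qquad g(x)\le b,\qquad u\ge0,\qquad u^T(g(x)-b)=0.$$

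Let $S=\{j\mid g_j(x)=b_j\}$. We say that the pair satisfies the *Jacobian uniqueness condition with margin* $\theta>0$ if

$$\begin{cases}
\|A_S(x)^T\lambda\|\ge\theta\|\lambda\|\quad\text{for all }\lambda;\\
u_j\ge\theta\ \ (j\in S),\qquad b_j-g_j(x)\ge\theta\ \ (j\notin S),\qquad\|u\|_1\le1/\theta;\\
d^T\nabla^2_{xx}L(x,u)d\ge\theta\|d\|^2\quad\text{whenever }A_S(x)d=0.
\end{cases}\tag{1.3}$$

A positive margin exists exactly when the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition all hold. These are the hypotheses of classical sensitivity analysis and of the local theory of sequential quadratic programming (SQP) [10, 16, 18]. The quantities in (1.3) govern the constants in that theory; see, for example, [22].

Qi and Wei [17] singled out the LICQ as the hypothesis that is hard to remove. They studied *approximate KKT point sequences*, which for (1.1) are the sequences of KKT points of (1.2) with $(c,b)\to0$. Their main device is to replace each multiplier by a *regular* one, whose support indexes linearly independent gradients. This shows that the limit is a KKT point if it satisfies the constant positive linear dependence condition (CPLD), which asks that positively dependent families of active gradients stay linearly dependent nearby.

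That device has two limitations. The selected gradients may be arbitrarily close to dependent, and the change of multiplier may destroy the curvature of the Lagrangian. Later work has therefore treated degenerate problems by special algorithms [23], or has obtained second-order information from multipliers that need not be regular [2, 3]. Two basic questions remain. How far is a degenerate problem from one to which the classical theory applies with moderate constants? Can such a problem be found efficiently?

The qualitative answer to the first question is known. For sufficiently smooth data, Spingarn and Rockafellar [21] deduced from Sard's theorem that, for almost every $(c,b)$, every local minimizer of (1.2) has some positive margin. Semialgebraic versions appear in [6, 9]. Sard's theorem has quantitative forms [24], but we show in section 6 that any argument treating all local minimizers at once must lose a factor exponential in $n$. Polynomial estimates under random perturbation of the data are known for linear programs [20] and binary linear programs [5]. We know of no earlier polynomial bound for general nonconvex constraints. As for the second question, it is NP-hard to recognize a local minimizer [15], or to find a point near one [1], even in quadratic programming.

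We answer both questions under the following hypotheses. Here $B(r)$ is the closed ball of radius $r$ about the origin.

(H1) On $B(2)$, each $\varphi\in\{f,g_1,\dots,g_m\}$ is twice continuously differentiable, with
$$\|\nabla\varphi(x)\|\le1,\qquad\|\nabla^2\varphi(x)\|\le1,\qquad\|\nabla^2\varphi(x)-\nabla^2\varphi(y)\|\le\|x-y\|.$$

(H2) $X\ne\emptyset$, and $X_\epsilon=\{x\mid g_j(x)\le\epsilon,\ j\in I\}$ is contained in $B(1)$.

The constants are only a normalization. If $X_{\epsilon_0}\subseteq B(r)$ and the three bounds hold on $B(2r)$ with a constant $M$, where $r,M\ge1$, then the functions $\varphi(rx)/(Mr^3)$ satisfy the bounds in (H1) and (H2) for $\epsilon\le\epsilon_0/(Mr^3)$.

Under (H1) and (H2), we prove that some $\epsilon$-perturbation has a unique global minimizer, and that (1.3) holds there with

$$\theta=N^{-100},\qquad N=\max\{n,\,m,\,1/\epsilon,\,10^4\}$$

(Theorem 4.3). We also give a deterministic algorithm which, from any feasible point and in $N^{O(1)}$ operations, computes an $\epsilon$-perturbation and an exact strict local minimizer of it with this margin (Theorem 4.2). The constraint gradients and the Hessians in (1.3) are those of the original functions. The perturbation is chosen to suit the problem, and we make no claim about a random one. The exponents are not optimized, and the algorithm is not intended for practical use.

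In section 2 we show that an approximate constant rank property can be reached by a very small move from any point. In section 3 we use it to construct well-conditioned regular multipliers that retain second-order information. The main theorems are proved in section 4. Section 5 applies them to approximate KKT point sequences and to SQP, and section 6 contains the exponential example.

Unmarked norms are Euclidean or spectral, $e_k$ is the $k$th unit vector, and $t_+=\max\{t,0\}$. A vector indexed by $J\subseteq I$ is extended by zero to $\Re^m$ when needed. An *operation* is an exact arithmetic operation, a comparison, a square root, or an evaluation of $f$, of some $g_j$, or of one of their first or second partial derivatives.

## 2. Approximate constant rank near any point.

In this section we assume (H1), fix $J\subseteq I$, and write $A(x)=A_J(x)$.

Suppose that $A$ has constant rank near $x$, as in the conditions of [3, 12]. Then

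$$A(x)^T\lambda=0,\quad A(x)d=0\quad\Longrightarrow\quad\sum_{j\in J}\lambda_j\nabla^2g_j(x)d=0.\tag{2.1}$$

Thus two multipliers that give the same gradient of $L$ give the same curvature on the null space of $A(x)$. The analogue of (2.1) for an element of maximal rank in a space of matrices goes back to Flanders [11]. We need a quantitative form that does not require a gap among the singular values of $A(x)$.

Fix $\gamma,s\in(0,\frac12]$ and define

$$D(x)=\det\big(\mathrm{Id}+\gamma^{-2}A(x)^TA(x)\big),\qquad T=\{is/n^2\mid i=-n^2,\dots,n^2\}.$$

DEFINITION 2.1. *A point $x\in B(3/2)$ is* settled *if $D(x+te_k)\le4D(x)$ for all $t\in T$ and $k=1,\dots,n$.*

If $x$ is not settled, a *move* replaces it by a point $x+te_k$ that violates this inequality.

PROPOSITION 2.2. *Let $\nu_0=\frac n2\log_2(1+m/\gamma^2)$ and suppose that $(\nu_0+1)s\le\frac12$. From any $\bar x\in B(1)$, at most $\nu_0$ moves lead to a settled point $x$, and $\|x-\bar x\|\le\nu_0s$.*

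*Proof.* On $B(2)$ we have $\|A\|^2\le m$, so $1\le D\le4^{\nu_0}$. Any $\lfloor\nu_0\rfloor+1$ successive moves from $\bar x$ would stay in $B(3/2)$ and multiply $D$ by more than $4^{\nu_0}$, which is impossible. ∎

THEOREM 2.3. *Suppose that $n\sqrt m\,s^2\le\gamma$. Let $x$ be settled and let $A=A(x)$. Then, for all $\lambda$ and $d$,*

$$\Big\|\sum_{j\in J}\lambda_j\nabla^2g_j(x)d\Big\|\le\frac{8n^{5/2}}{s}\big(\gamma\|\lambda\|+\|A^T\lambda\|\big)\Big(\|d\|+\frac{\|Ad\|}{\gamma}\Big).\tag{2.2}$$

*Proof.* We may assume that $\lambda\ne0$ and $d\ne0$. Fix $k$ and let $\dot A=\partial A(x)/\partial x_k$. The $k$th component of the vector on the left of (2.2) is $\lambda^T\dot Ad$. Put

$$V(t)=\begin{pmatrix}\mathrm{Id}\\(A+t\dot A)/\gamma\end{pmatrix},\qquad V=V(0).$$

For $t\in T$, let $E=A+t\dot A-A(x+te_k)$. By (H1), $\|E\|\le\sqrt m\,s^2/2\le\gamma/(2n)$. Since

$$V(t)=\begin{pmatrix}\mathrm{Id}&0\\E/\gamma&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\A(x+te_k)/\gamma\end{pmatrix}$$

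and $x$ is settled,

$$\det\big(V(t)^TV(t)\big)\le\Big(1+\frac1{2n}\Big)^{2n}D(x+te_k)\le16D(x),\qquad t\in T.\tag{2.3}$$

Choose an $n\times n$ matrix $R$ with first column $d/\|Vd\|$ such that $VR$ has orthonormal columns. Then $(\det R)^2D(x)=1$. Let $\xi$ be the unit vector in the direction $(-A^T\lambda,\gamma\lambda)$, so that $\xi^TV=0$. Replace the first column of $VR$ by $\xi$ and call the result $Z$. The columns of $Z$ are orthonormal.

Consider the polynomial

$$p(t)=\det\big(Z^TV(t)R\big),$$

of degree at most $n$. Since $ZZ^T\preceq\mathrm{Id}$, (2.3) gives

$$p(t)^2\le\det\big(R^TV(t)^TV(t)R\big)\le16,\qquad t\in T.$$

Let $\bar p=\max_{[-s,s]}|p|$. Markov's inequality [7] states that $|p'|\le n^2\bar p/s$ on $[-s,s]$. Every point of this interval lies within $s/(2n^2)$ of $T$, so $\bar p\le4+\bar p/2$. Hence $\bar p\le8$ and $|p'(0)|\le8n^2/s$.

On the other hand, $Z^TVR=\mathrm{diag}(0,1,\dots,1)$. Therefore $p'(0)$ is the $(1,1)$ entry of $Z^TV'(0)R$, that is,

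$$p'(0)=\frac{\lambda^T\dot Ad}{\|(A^T\lambda,\gamma\lambda)\|\,\|Vd\|}.$$

It follows that

$$|\lambda^T\dot Ad|\le\frac{8n^2}{s}\big(\gamma\|\lambda\|+\|A^T\lambda\|\big)\Big(\|d\|+\frac{\|Ad\|}\gamma\Big).$$

Summing the squares over $k$ proves (2.2). ∎

The theorem is useful when $\gamma$ is much smaller than $s$. Its hypothesis permits this, because it compares $\gamma$ only with $s^2$.

## 3. Regular multipliers that retain curvature.

We first show, by an example in the spirit of [4], why the point has to be moved.

*Example* 3.1. Minimize $x_3+(x_1^2+x_2^2)/2$ subject to

$$x_1^2-x_2^2-x_3\le0,\qquad x_2^2-x_1^2-x_3\le0.$$

The origin is the unique minimizer and satisfies the CPLD. Its multipliers are the vectors $u\ge0$ with $u_1+u_2=1$. For $u=(\frac12,\frac12)$, the Hessian of $L$ on the plane $d_3=0$ is the identity. For the two regular multipliers it is $\mathrm{diag}(3,-1)$ and $\mathrm{diag}(-1,3)$.

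The next proposition is a well-conditioned form of Carathéodory's theorem for cones. It combines the ratio test of linear programming with pivots that increase the volume of a basis, an idea of Knuth [13]. Appending a small multiple of the identity in such a search is used by Schork and Gondzio [19]. Here we must also preserve a nonnegative combination.

PROPOSITION 3.2. *Let $A$ have rows $a_j^T$, $j\in J\subseteq I$, with $\|a_j\|\le1$, and let $v\ge0$ be indexed by $J$. Let $0<\gamma\le1$, $0<\mu\le W$, and $\eta>0$. Put*

$$K=2W/\mu,\qquad\nu=m+m\log_2(W/\mu)+n\log_2(1/\gamma),$$

*and suppose that*

$$\|v\|_1+\eta\le W,\qquad(n+1)(\nu+1)\mu\le\eta.\tag{3.1}$$

*Then at most $\nu$ pivots produce a set $S\subseteq J$ and vectors $u,q\ge0$ indexed by $J$ such that $u$ has support $S$ and*

$$u_j\ge\mu\ \ (j\in S),\quad\|u\|_1\le W,\quad\|q\|_1\le\eta,\quad\|A^T(u-v-q)\|\le2\gamma W,\tag{3.2}$$

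$$\|A_S^T\lambda\|\ge\frac{\gamma}{nK}\|\lambda\|\quad\text{for all }\lambda,\tag{3.3}$$

$$|a_j^Td|\le K\big(\|A_Sd\|_1+\gamma\|d\|_1\big)\quad\text{for all }j\in J,\ d\in\Re^n.\tag{3.4}$$

*Proof.* Enlarge the family $\{a_j\}$ by the artificial vectors $\gamma e_1,\dots,\gamma e_n$. We maintain weights $w\ge0$ on the enlarged family and an index set $\mathcal B$ of a basis of $\Re^n$. Initially $\mathcal B$ is the artificial basis, and $w$ equals $v$ on $J$ and zero elsewhere. The *volume* of a basis is the absolute value of its determinant. It starts at $\gamma^n$ and never exceeds $1$, by Hadamard's inequality.

A *pivot* on an index $j\notin\mathcal B$ consists of three steps.

(a) Raise to $\mu$ each weight $w_i$, $i\in\mathcal B\cup\{j\}$, that is smaller than $\mu$.

(b) Take $\zeta$ supported in $\mathcal B\cup\{j\}$ with $\sum_i\zeta_ia_i=0$ and $|\zeta_j|=1$. Choose its sign so that $\sum_i\zeta_i\le0$. Then $\zeta$ has a negative entry.

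(c) Replace $w$ by $w+t\zeta$, where $t$ is the largest number that keeps the weights nonnegative. Let $l$ be an index with $\zeta_l<0$ whose weight has become zero. Replace $\mathcal B$ by $(\mathcal B\cup\{j\})\setminus\{l\}$.

Only (a) changes $\sum_iw_ia_i$ or increases $\|w\|_1$, and it adds weight at most $(n+1)\mu$. By (3.1), $\|w\|_1\le W$ throughout the first $\lfloor\nu\rfloor+1$ pivots. In each of them $t\|\zeta\|_\infty\le W$, because all weights lie in $[0,W]$ before and after (c). Also $t|\zeta_l|\ge\mu$. By Cramer's rule, the pivot multiplies the volume by

$$|\zeta_l|\ge\frac\mu W\|\zeta\|_\infty.\tag{3.5}$$

In a first phase, pivot on nonbasic indices of positive weight while there are any. Each pivot reduces their number by one. This phase therefore has at most $m$ pivots, each multiplying the volume by at least $\mu/W$.

In a second phase, pivot on $j$ whenever $a_j$ has a coordinate of absolute value greater than $K$ in the current basis. After each such pivot, $w$ is again supported in $\mathcal B$, and by (3.5) the volume has at least doubled. Since the volume is at most $1$, the two phases end after at most $\nu$ pivots in all.

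Finally, raise to $\mu$ every basic weight smaller than $\mu$. By (3.1), the total weight added during the construction is at most $\eta$. Let $S=\mathcal B\cap J$, let $u$ be the restriction of $w$ to $J$, and let $q_j$ be the total weight added at $j\in J$. Then $A^T(u-v-q)$ is a combination of artificial vectors whose coefficients have $1$-norm at most $W+\eta$. This proves (3.2).

Every vector of the enlarged family now has coordinates of absolute value at most $K$ in the basis. For $a_j$, $j\in J$, this gives (3.4). For the artificial vectors, it shows that the inverse of the basis matrix has entries at most $K/\gamma$ in absolute value, and hence norm at most $nK/\gamma$. This gives (3.3). ∎

From now on we take

$$0<\epsilon\le\min\{1/n,\ 1/m,\ 10^{-4}\},\tag{3.6}$$

so that all parameters can be powers of $\epsilon$. To obtain the statements in section 1, replace a given $\epsilon$ by $1/N$; this preserves (H2). Note that (3.6) implies $\log_2(1/\epsilon)\le1/(700\epsilon)$.

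THEOREM 3.3. *Assume* (H1) *and* (3.6). *Given $\bar x\in B(1)$ and $J\subseteq I$, one can compute a point $x$ with $\|x-\bar x\|\le\epsilon^{25}$ that has the following property. Write $A=A_J(x)$. For every $v\ge0$ indexed by $J$ with $\|v\|_1\le\epsilon^{-3}-1$, one can compute $S\subseteq J$ and $u,q\ge0$ indexed by $J$ such that*

(i) *$u$ has support $S$, $u_j\ge\epsilon^5$ for $j\in S$, and $\|u\|_1\le\epsilon^{-3}$;*

(ii) *$\|A_S^T\lambda\|\ge\epsilon^{62}\|\lambda\|$ for all $\lambda$;*

(iii) *$\|q\|_1\le\epsilon^2$ and $\|A^T(u-v-q)\|\le2\epsilon^{49}$, so that $\|A^T(u-v)\|\le2\epsilon^2$;*

(iv) *for all $d$,*
$$\big|d^T\big(\nabla^2_{xx}L(x,u)-\nabla^2_{xx}L(x,v)\big)d\big|+3\epsilon^{-3}\|Ad\|^2\le2\epsilon^2\|d\|^2+\epsilon^{-42}\|d\|\,\|A_Sd\|_1.$$

*Both computations take a number of operations polynomial in $n$, $m$, and $\log(1/\epsilon)$.*

*Proof.* Choose

$$s=\epsilon^{27},\qquad\gamma=\epsilon^{52},\qquad W=\epsilon^{-3},\qquad\mu=\epsilon^5,\qquad\eta=\epsilon^2.$$

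Then $\nu_0\le53n\log_2(1/\epsilon)\le\epsilon^{-2}$. Proposition 2.2 gives a settled point $x$ within $\epsilon^{25}$ of $\bar x$. Since $n\sqrt m\,s^2\le\gamma$, (2.2) holds at $x$.

In Proposition 3.2 we have $K=2\epsilon^{-8}$ and

$$\nu+1\le\epsilon^{-1}\big(2+60\log_2(1/\epsilon)\big)\le\epsilon^{-2}/10,$$

so (3.1) holds. Now (3.2) and (3.3) give (i)–(iii). A move requires $O(n^3)$ determinants, and a pivot requires Gaussian elimination on an $n\times(m+n)$ matrix. There are $O((n+m)\log(1/\epsilon))$ moves and pivots, which proves the operation count.

To prove (iv), put $\lambda=u-v-q$. Then $\gamma\|\lambda\|+\|A^T\lambda\|\le4\gamma W$, and (2.2) gives

$$\Big|\sum_{j\in J}\lambda_jd^T\nabla^2g_j(x)d\Big|\le32\epsilon^{-65/2}\|d\|\big(\gamma\|d\|+\|Ad\|\big).$$

The same sum with $q$ in place of $\lambda$ has absolute value at most $\epsilon^2\|d\|^2$. Since $\|A\|\le\sqrt m$,

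$$3\epsilon^{-3}\|Ad\|^2\le\epsilon^{-65/2}\|d\|\,\|Ad\|.$$

By (3.4),

$$\gamma\|d\|+\|Ad\|\le3\epsilon^{-9}\big(\|A_Sd\|_1+\gamma\|d\|\big).$$

The left side of (iv) is therefore at most

$$\epsilon^2\|d\|^2+99\epsilon^{-83/2}\|d\|\big(\|A_Sd\|_1+\gamma\|d\|\big).$$

As $99\epsilon^{1/2}\le1$ and $\epsilon^{-42}\gamma=\epsilon^{10}$, (iv) follows. ∎

*Remark.* Passing from $v$ to the regular multiplier $u$ changes the gradient of $L$ by at most $2\epsilon^2$. It changes the curvature on the whole null space of $A_S$ by no more than that. The theorem is thus an approximate nonlinear counterpart of basis identification in linear programming [14]. It does not depend on how $\bar x$ and $v$ were obtained.

## 4. Restoring the Jacobian uniqueness condition.

Throughout this section we assume (H1), (H2), and (3.6).

**4.1. The algorithm.** Define

$$\psi(t)=\epsilon^{-4}\Big(t-\frac\epsilon2\Big)_+^3,\qquad P(x)=f(x)-\frac\epsilon4\|x\|^2+\sum_{j\in I}\psi(g_j(x)),$$

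$$\Omega=\Big\{x\in B(2)\ \Big|\ P(x)\le\max_XP\Big\}.$$

The set $\Omega$ contains $X$ and every minimizer of $P$ on $B(2)$. Smooth penalties are a standard source of second-order conditions [2]. The concave term is the familiar farthest-point device of convex geometry: where $\nabla^2P$ is almost positive semidefinite, the other terms of $P$ together have positive curvature. Step 1 below is a standard descent method; see [8].

ALGORITHM A.

*Data.* $x^0\in\Omega$, for example any feasible point.

*Step* 0. (Initialization.) Set $\bar x=x^0$.

*Step* 1. (Descent.) Repeat the following until neither case applies.

(i) If $\|\nabla P(\bar x)\|>\epsilon^{10}$, move $\bar x$ a distance $\epsilon^{16}$ in the direction $-\nabla P(\bar x)$.

(ii) Otherwise, if some unit vector $e$ satisfies $e^T\nabla^2P(\bar x)e<-\epsilon/16$, choose its sign so that $\nabla P(\bar x)^Te\le0$ and replace $\bar x$ by $\bar x+\epsilon^8e$.

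*Step* 2. (Settling.) Put $J=\{j\mid g_j(\bar x)\ge\epsilon/4\}$ and compute $x$ by Theorem 3.3.

*Step* 3. (Regular multiplier.) Put $v_j=\psi'(g_j(x))$ for $j\in J$ and compute $S$ and $u$ by Theorem 3.3.

*Step* 4. (Perturbation.) Return $x$, $u$, and

$$c=\nabla_xL(x,u),\qquad b_j=\begin{cases}g_j(x),&j\in S,\\ g_j(x)_++\epsilon^{100},&j\notin S.\end{cases}\tag{4.1}$$

PROPOSITION 4.1. *Let $y\in\Omega$. Then $g_j(y)\le0.6\epsilon$ for all $j$, and the ball of radius $0.4\epsilon$ about $y$ lies in $X_\epsilon$. On this ball, both the norm and the Lipschitz constant of $\nabla^2P$ are at most $\epsilon^{-6}$. Step* 1 *stays in $\Omega$, does not increase $P$, and stops after at most $8\epsilon^{-26}$ iterations.*

*Proof.* Let $x'$ maximize $P$ on $X$. Then $P(y)\le P(x')\le f(x')\le f(y)+3$. Hence $P(y)\ge P(x')-4$ and $\sum_j\psi(g_j(y))\le4$. The last inequality gives

$$g_j(y)\le\epsilon/2+(4\epsilon)^{1/3}\epsilon\le0.6\epsilon.$$

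So $y\in B(1)$ by (H2), and the gradient bound in (H1) places the stated ball in $X_\epsilon$.

For $t\le\epsilon$,

$$0\le\psi'(t)\le\tfrac34\epsilon^{-2},\qquad0\le\psi''(t)\le3\epsilon^{-3},\tag{4.2}$$

and $\psi''$ has Lipschitz constant $6\epsilon^{-4}$. We have

$$\nabla^2P=\nabla^2f-\frac\epsilon2\mathrm{Id}+\sum_j\big(\psi'(g_j)\nabla^2g_j+\psi''(g_j)\nabla g_j\nabla g_j^T\big).\tag{4.3}$$

On the ball, its norm and Lipschitz constant are thus at most $2+m(\epsilon^{-2}+9\epsilon^{-3}+6\epsilon^{-4})\le\epsilon^{-6}$.

By Taylor's theorem, case (i) of Step 1 decreases $P$ by at least $\epsilon^{26}/2$. Case (ii) decreases it by at least $\epsilon^{17}/32-\epsilon^{18}/6\ge\epsilon^{26}/2$. Since $P$ varies by at most $4$ on $\Omega$, the iteration bound follows. ∎

**4.2. The local result.** Write $F(y)=f(y)-c^Ty$ for the perturbed objective.

THEOREM 4.2. *Assume* (H1), (H2), *and* (3.6). *Algorithm A stops after $O(\epsilon^{-29})$ operations. Its output defines an $\epsilon$-perturbation* (1.2) *and a KKT pair $(x,u)$ of it that satisfies the Jacobian uniqueness condition with margin $\epsilon^{100}$. Moreover,*

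$$F(y)\ge F(x)+\frac\epsilon{10}\|y-x\|^2\tag{4.4}$$

*whenever $g(y)\le b$ and $\|y-x\|\le\epsilon^{47}$. If $x^0\in X$, then $f(x)\le f(x^0)+\epsilon$.*

*Proof.* The vector $e$ in Step 1 is found, or shown not to exist, by symmetric Gaussian elimination on $\nabla^2P+(\epsilon/16)\mathrm{Id}$. An iteration of Step 1 therefore costs $O(mn^2+n^3)=O(\epsilon^{-3})$ operations. By the counts in the proof of Theorem 3.3, Steps 2 and 3 cost $O(\epsilon^{-8})$. Proposition 4.1 now gives the total.

Since $\|x-\bar x\|\le\epsilon^{25}$, we have

$$g_j(x)\le0.7\epsilon\ \ (j\in I),\qquad g_j(x)>0\ \ (j\in J),\qquad g_j(x)<\epsilon/2\ \ (j\notin J).\tag{4.5}$$

Thus $\psi'$ and $\psi''$ vanish at $g_j(x)$ for $j\notin J$. By (4.2), $\|v\|_1\le\frac34\epsilon^{-3}$, so Step 3 is well defined. The stopping tests of Step 1 and Proposition 4.1 give

$$\|\nabla P(x)\|\le2\epsilon^{10},\qquad\nabla^2P(y)\succeq-\frac\epsilon8\mathrm{Id}\quad\text{for }\|y-x\|\le\epsilon^8.\tag{4.6}$$

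Let $A=A_J(x)$. Then

$$c=\nabla P(x)+\frac\epsilon2x+A^T(u-v),$$

so $\|c\|\le2\epsilon^{10}+\epsilon/2+2\epsilon^2\le\epsilon$. By (4.5), $0\le b_j\le\epsilon$. By (4.1), $(x,u)$ is a KKT pair of (1.2) with active set $S$, and every other constraint has slack at least $\epsilon^{100}$. Together with Theorem 3.3(i) and (ii), this proves the first two lines of (1.3).

From (4.2), (4.3), and (4.6),

$$d^T\nabla^2_{xx}L(x,v)d\ge\frac{3\epsilon}8\|d\|^2-3\epsilon^{-3}\|Ad\|^2.$$

Theorem 3.3(iv) then yields

$$d^T\nabla^2_{xx}L(x,u)d\ge\frac\epsilon3\|d\|^2-\epsilon^{-42}\|d\|\,\|A_Sd\|_1\quad\text{for all }d.\tag{4.7}$$

This contains the last line of (1.3).

Next let $g(y)\le b$ and $d=y-x$, with $\|d\|\le\epsilon^{47}$. Put $\sigma=\sum_{j\in S}(b_j-g_j(y))$, a sum of nonnegative terms. Since $|S|\le n$, Taylor's theorem gives $\|A_Sd\|_1\le\sigma+n\|d\|^2/2$. Using (4.7) and $\epsilon^{-42}\|d\|\le\epsilon^5$, we obtain

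$$\begin{aligned}
F(y)-F(x)&=L(y,u)-L(x,u)-c^Td+\sum_{j\in S}u_j(b_j-g_j(y))\\
&\ge\frac\epsilon6\|d\|^2-\frac{\epsilon^5}2\Big(\sigma+\frac n2\|d\|^2\Big)-\epsilon^{-3}\|d\|^3+\epsilon^5\sigma\\
&\ge\frac\epsilon{10}\|d\|^2.
\end{aligned}$$

Finally, if $x^0\in X$, then $f(\bar x)\le P(\bar x)+\epsilon/4\le P(x^0)+\epsilon/4\le f(x^0)+\epsilon/4$. Since $f(x)\le f(\bar x)+\epsilon^{25}$, the last assertion follows. ∎

*Remark.* The theorem is consistent with the hardness results [1, 15]. The point $x$ is an exact local minimizer of a nearby problem, and it need not be near a local minimizer of (1.1).

*Remark.* Feasibility can be maintained, as in the methods studied in [16, 17], if a point $x^0$ with $g_j(x^0)\le-\epsilon$ for all $j$ is known. Apply Algorithm A to the constraints $g_j+\epsilon\le0$. By Proposition 4.1, every point at which it evaluates the functions then lies in $X$.

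**4.3. The global result.** Step 3 takes constraints out of the support of the multiplier, and Step 4 relaxes them. We must show that this does not admit a better point far from $x$.

THEOREM 4.3. *Assume* (H1), (H2), *and* (3.6). *There is an $\epsilon$-perturbation of* (1.1) *with a unique global minimizer $x$, at which the Jacobian uniqueness condition holds with margin $\epsilon^{100}$, and for which* (4.4) *holds at every $y$ with $g(y)\le b$. Algorithm A returns such a perturbation and its minimizer whenever $x^0\in\Omega$ satisfies*

$$P(x^0)\le\min_{B(2)}P+\epsilon^{18}.\tag{4.8}$$

*Proof.* A minimizer of $P$ on $B(2)$ lies in $\Omega$ and satisfies (4.8), so it suffices to prove the last assertion. Let $g(y)\le b$, so that $y\in B(1)$, and put $d=y-x$. By Theorem 4.2, it remains to prove (4.4) when $\|d\|\ge\epsilon^{47}$.

We first claim that

$$Q:=P(y)-P(x)-\nabla P(x)^Td\ge-\frac\epsilon8\|d\|^2.\tag{4.9}$$

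For $\|d\|\le\epsilon^8$ this follows from (4.6). Suppose that $\|d\|>\epsilon^8$. On the segment from $\bar x$ to $x$ we have $\|\nabla P\|\le2\epsilon^{10}$. Hence, by (4.8),

$$P(x)\le P(\bar x)+2\epsilon^{35}\le P(y)+2\epsilon^{18}.$$

Therefore $Q\ge-2\epsilon^{18}-2\epsilon^{10}\|d\|\ge-4\epsilon^2\|d\|^2$, which proves (4.9).

Let $q$ be as in Theorem 3.3 and put $\lambda=u-v-q$. The definitions of $P$ and $c$ give the identity

$$F(y)-F(x)=Q+\frac\epsilon4\|d\|^2-\sum_{j\in I}\big[\psi(g_j(y))-\psi(g_j(x))\big]-q^TAd-\lambda^TAd.\tag{4.10}$$

We bound the three subtracted terms from above.

For every $j$ we have $g_j(y)\le g_j(x)_++\epsilon^{100}\le\epsilon$. The function $\psi$ is nondecreasing and satisfies $\psi(t_+)=\psi(t)$. By (4.2), the sum in (4.10) is at most $m\epsilon^{-2}\epsilon^{100}\le\epsilon^{97}$.

For $j\in J$ we have $g_j(x)>0$, and hence

$$\nabla g_j(x)^Td\le g_j(y)-g_j(x)+\tfrac12\|d\|^2\le\epsilon^{100}+\tfrac12\|d\|^2.$$

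Since $q\ge0$, this gives $q^TAd\le\epsilon^{102}+\frac12\epsilon^2\|d\|^2$.

Finally, $\lambda^TAd\le2\epsilon^{49}\|d\|$ by Theorem 3.3(iii).

Inserting these bounds and (4.9) in (4.10), and using $\|d\|\ge\epsilon^{47}$, we find

$$F(y)-F(x)\ge\Big(\frac\epsilon8-\frac{\epsilon^2}2\Big)\|d\|^2-2\epsilon^{49}\|d\|-2\epsilon^{97}\ge\Big(\frac\epsilon8-3\epsilon^2\Big)\|d\|^2\ge\frac\epsilon{10}\|d\|^2.$$

This proves (4.4), and with it the uniqueness of the global minimizer. ∎

Finding a point that satisfies (4.8) is a global optimization problem. The operation count of Theorem 4.2 does not include it.

## 5. Approximate KKT point sequences and SQP methods.

If Algorithm A is run with $\epsilon=\epsilon_k\to0$, its outputs form a bounded approximate KKT point sequence. Every limit point is feasible, and by [17, Theorem 2.7] it is a KKT point of (1.1) if it satisfies the CPLD. Conversely, every strict local minimizer is the limit of a sequence with polynomial margins, even if it has no multiplier.

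COROLLARY 5.1. *Let $x^*$ be a strict local minimizer of* (1.1), *and let $f$ and $g$ have Lipschitz continuous Hessians near $x^*$. Then there is a constant $C>0$ with the following property. For all small $\epsilon>0$, some $\epsilon$-perturbation has a strict local minimizer $x^\epsilon$ that satisfies the Jacobian uniqueness condition with margin $\epsilon^{100}/C$, and $x^\epsilon\to x^*$ as $\epsilon\to0$.*

*Proof.* Choose $r>0$ so that the Hessians are Lipschitz continuous within distance $4r$ of $x^*$, and so that $x^*$ is the only global minimizer once the constraint $\|x-x^*\|^2-r^2\le0$ is added. After a translation and a fixed scaling, the enlarged problem satisfies (H1) and (H2) for small $\epsilon$. Apply Theorem 4.3 and undo the scaling. This changes the size of the perturbation and the margin by constant factors.

Since $b\ge0$, the point $x^*$ is feasible for the perturbed problem, so $f(x^\epsilon)\le f(x^*)+O(\epsilon)$. Every limit point of $x^\epsilon$ is feasible for the enlarged problem and hence equals $x^*$. The added constraint is thus inactive for small $\epsilon$ and can be deleted. ∎

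We now show that a polynomial margin gives polynomial constants in the classical theory. The argument is that of [10, 18], with the constants recorded. For problem (1.2) with data $(c',b')$, the SQP subproblem at $(y^k,w^k)$ is

$$(QP)\quad\begin{cases}\min\ \ \frac12d^T\nabla^2_{xx}L(y^k,w^k)d+(\nabla f(y^k)-c')^Td\\ \text{s.t.}\ \ g_j(y^k)+\nabla g_j(y^k)^Td\le b'_j,\quad j\in I.\end{cases}$$

THEOREM 5.2. *Assume* (H1). *Let $(x,u)$, with $x\in B(1)$, be a KKT pair of* (1.2) *with active set $S$ and margin $\theta\le\min\{1/n,10^{-4}\}$. Let $\|(c',b')-(c,b)\|\le\theta^{16}$.*

(i) *The problem with data $(c',b')$ has a KKT pair $z'$ within $\theta^{10}$ of $(x,u)$, with active set $S$ and margin $\theta/2$. This pair is a Lipschitz function of $(c',b')$ with constant $\theta^{-6}$.*

(ii) *Let $z^0=(y^0,w^0)$ lie within $\theta^9$ of $(x,u)$, with $w^0$ supported in $S$. Then at every iteration $(QP)$ has a strict local minimizer $d^k$ with active set $S$. If $y^{k+1}=y^k+d^k$ and $w^{k+1}$ is the multiplier of $d^k$, then $z^k=(y^k,w^k)$ converges to $z'$, and*
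$$\|z^{k+1}-z'\|\le\theta^{-7}\|z^k-z'\|^2.$$

*Proof.* For $z=(y,w)$ with $w$ indexed by $S$, let $\Phi(z)=(\nabla_xL(y,w),g_S(y))$. Put $\bar z=(x,u)$, $H=\nabla^2_{xx}L(x,u)$, and $A=A_S(x)$. Then $\Phi(\bar z)=(c,b_S)$ and $\|H\|\le2/\theta$.

Suppose that $Hd+A^T\lambda=p_1$ and $Ad=p_2$, with $\|(p_1,p_2)\|\le1$. Split $d=d_0+d_1$ orthogonally, with $d_0$ the projection of $d$ on the null space of $A$. By (1.3), we obtain in turn

$$\|d_1\|\le\theta^{-1},\qquad\|d_0\|\le\frac{\|p_1-Hd_1\|}\theta\le3\theta^{-3},\qquad\|\lambda\|\le\frac{\|p_1-Hd\|}\theta\le9\theta^{-5}.$$

Hence $\|\Phi'(\bar z)^{-1}\|\le10\theta^{-5}$.

Let $U$ be the ball of radius $3\theta^9$ about $\bar z$. By (H1), $\Phi'$ has Lipschitz constant at most $2+1/\theta+2\sqrt n\le2/\theta$ on $U$. It follows that $\|\Phi'(z)^{-1}\|\le\theta^{-6}$ on $U$, and that

$$z\mapsto z-\Phi'(\bar z)^{-1}\big(\Phi(z)-(c',b'_S)\big)$$

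maps $U$ into itself with Lipschitz constant at most $\frac12$. Its fixed point $z'$ solves $\Phi(z')=(c',b'_S)$ and is $\theta^{-6}$-Lipschitz in the data. In particular, $\|z'-\bar z\|\le\theta^{10}$.

For $(y,w)\in U$ we have $\|A_S(y)-A\|\le\theta^8$. A unit vector $d$ with $A_S(y)d=0$ is therefore within $\theta^7$ of the null space of $A$, and

$$d^T\nabla^2_{xx}L(y,w)d\ge\theta(1-\theta^{14})-6\theta^6-6\theta^8\ge\theta/2.$$

The multipliers and slacks change by at most $4\theta^9$. So all inequalities in (1.3) hold throughout $U$ with $\theta/2$ and $b'$ in place of $\theta$ and $b$. This proves (i).

A Newton step for $\Phi(z)=(c',b'_S)$ from $z^k\in U$ satisfies the estimate in (ii), by the bounds on $\Phi'$. Since $\|z^0-z'\|\le2\theta^9$, the Newton iterates stay in $U$ and converge to $z'$. The Newton equations are the KKT equations of $(QP)$ for the active set $S$. The new multipliers are positive, and the other linearized constraints have slack at least $\theta/2-6\theta^9>0$. The Hessian is positive definite on the null space of $A_S(y^k)$. Thus the Newton step is a strict local minimizer of $(QP)$, which proves (ii). ∎

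Theorem 5.2 applies to the output of Algorithm A with $\theta=\epsilon^{100}$. The problems having a local minimizer with a polynomial margin therefore fill a ball of inverse polynomial radius about $(c,b)$. On each of them, SQP converges quadratically from a ball of inverse polynomial radius.

## 6. An exponential obstruction for all local minimizers.

Theorems 4.2 and 4.3 each concern one minimizer, whereas the qualitative theorem of [21] concerns all of them. This restriction cannot be removed, even for linear constraints. For $z\in\Re^k$ put $\ell(z)=\sum_{i=1}^k(2/3)^iz_i-1$, and consider

$$\min\Big\{y+\sum_{i=1}^kz_i(1-z_i)\ \Big|\ 0\le z_i\le1\ (i=1,\dots,k),\ \ 0\le y\le3,\ \ \ell(z)\le y\Big\}.\tag{6.1}$$

Normalizing (6.1) as in section 1 involves only factors polynomial in $k$.

PROPOSITION 6.1. *Every $\frac1{10}$-perturbation of* (6.1) *has a strict local minimizer at which* (1.3) *fails for all $\theta>2(2/3)^k$.*

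*Proof.* In the perturbed problem, $z_i$ ranges over an interval $[-\beta_i,-\beta_i+l_i]$, where $0\le\beta_i\le0.1$ and $1\le l_i\le1.2$. This interval contains $[0,1]$. The two lower bounds on $y$ are $-\beta'$ and $\ell(z)-\beta''$, where $0\le\beta',\beta''\le0.1$.

Take any vertex $z$ of the box and the least feasible $y$. Moving $z_i$ inward by $t_i$ increases its own term in the perturbed objective by at least $(0.9-t_i)t_i$. It allows the term in $y$ to decrease by at most $1.1\cdot\frac23t_i$. Since $y$ has a positive coefficient, $(z,y)$ is a strict local minimizer.

Put $\omega_i=(2/3)^il_i$. At the vertex indexed by $\xi\in\{0,1\}^k$, the two lower bounds on $y$ differ by $|\tau-\sum_i\xi_i\omega_i|$, where

$$\tau=1+\sum_i(2/3)^i\beta_i+\beta''-\beta'\in[0.9,1.3].$$

We have $\tau\le2\omega_1$ and $\omega_i\le2\omega_{i+1}$. Starting from $\tau$, subtract $\omega_i$ for $i=1,\dots,k$ whenever the remainder stays nonnegative. By induction, the remainder after step $i$ lies in $[0,\omega_i]$. Hence at some vertex the two bounds differ by at most $\omega_k\le2(2/3)^k$.

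If they differ, an inactive constraint has slack at most $2(2/3)^k$. If they agree, $k+2$ constraints are active in $\Re^{k+1}$ and the LICQ fails. ∎

*Remark.* Proposition 6.1 leaves open whether, under (H1) and (H2), the *global* minimizer of a uniformly random $\epsilon$-perturbation has a polynomial margin with high probability. Our proof does not decide this, because it first selects a settled point and then fits the perturbation to it.
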